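\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\re}{Re}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\pp}{\mathfrak p}
\newcommand{\eps}{\varepsilon}

\title{The gap determines the diameter in geodesic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm minimization over the orbit of a reductive group includes matrix, operator and tensor scaling. Franks and Reichenbach exhibited two obstacles to solving it quickly: the \emph{gap} $\gamma_G$ of the representation can be small, and the \emph{diameter}, the distance to the nearest approximate minimizer, can be large. They obtained the two from separate constructions. The known general upper bound on the diameter depends on a third quantity, the weight margin, which can be exponentially smaller than the gap.

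We show that the gap determines the diameter exactly. For every representation and every $\eps\in(0,1)$, the largest diameter bound of a unit vector equals $\log(1/\eps)/\gamma_G$. The noncommutative duality theorem of B\"urgisser et al.\ (FOCS 2019) holds with the gap in place of the weight margin, and the gap is the optimal constant. We deduce the worst-case iteration count of a box-constrained Newton method up to a factor of six, for every representation. We also obtain an exact formula for prescribed marginals, and polynomial diameter bounds for quiver and tensor actions whose weight margin is exponentially small. The results rest on a structure theorem: every vector can be moved into the null cone without changing its unnormalized moment map, while its squared norm drops by at most its capacity.
\end{abstract}

\tableofcontents

\section{Introduction}

Let a reductive group $G$ act linearly on a vector space. The \emph{capacity} of a vector is the infimum of the squared norm over its orbit. For commutative groups, computing it is a geometric program, such as matrix or array scaling. For noncommutative groups it is a geodesically convex program, which captures operator scaling, tensor scaling and the null cone problem of invariant theory \cite{BFG19}.

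Three parameters appear in the analysis of algorithms for this problem. The \emph{gap} is the precision to which the gradient must be made small in order to certify that the capacity is positive. The \emph{diameter} is the distance an algorithm must travel to reach an approximate minimizer. The \emph{weight margin} is the gap of a maximal torus of $G$, and is never larger than the gap of $G$. Franks and Reichenbach \cite{FR21} proved that all three are exponentially bad for $3$-tensors. Their hard instances have \emph{free} support, so that the group behaves like its torus.

In general the group does not behave like its torus. For a certain quiver, the weight margin is exponentially small \cite[Theorem~4.25]{FR21}, while the gap is inverse polynomial, as Maar recently proved \cite{Maa26}. The general diameter bound of \cite{BFG19} depends on the weight margin, and is exponential for such actions. This raises the following question.

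\begin{quote}
\emph{Are small gap and large diameter two different barriers, or is the diameter a function of the gap?}
\end{quote}

There is reason to expect that they differ. The gap is defined using only vectors of capacity zero, which typically form a small subvariety, whereas the diameter concerns all vectors. Our results are as follows.

\begin{enumerate}
\item[i)] The worst-case diameter at precision $\eps$ is $\log(1/\eps)$ divided by the gap. This is an equality, valid for every representation and every $\eps\in(0,1)$. An analogous equality holds for scaling to prescribed marginals.
\item[ii)] The reason is that every vector has an \emph{unstable part}: a vector of capacity zero that has the same gradient, and whose squared norm is at least the error of the original vector.
\item[iii)] The improvement over the weight margin is exponential already for the tensor action, in suitable formats. Moreover, the gap can only grow when one passes to a Luna slice. This gives a way to bound gaps that does not use freeness.
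\end{enumerate}

The next four subsections state these results precisely and compare them with earlier work. We then describe the proof techniques.

\subsection{Gap and diameter}

\paragraph{The setting.}
Let $G$ be a Zariski closed group of invertible complex matrices that is closed under $g\mapsto g^\dagger$. Let $K$ be its subgroup of unitary matrices, and put $\pp:=i\Lie(K)$. Let $\pi\colon G\to\GL(V)$ be a rational representation with derivative $\Pi$, and fix a $K$-invariant inner product on $V$. We use the normalizations of \cite{FR21}. Thus
\[
\capa(v):=\inf_{g\in G}\|g\cdot v\|^2 ,
\]
and $v$ is \emph{unstable} if $\capa(v)=0$ and \emph{semistable} otherwise. The unstable vectors form the \emph{null cone}. The \emph{unnormalized moment map} $M\colon V\to\pp$ is defined by
\[
\tr\big(M(v)A\big)=\langle v,\Pi(A)v\rangle\qquad\text{for all }A\in\pp,
\]
and the \emph{moment map} is $\mu(v):=M(v)/\|v\|^2$. For tensors under a product of special linear groups, $\mu(v)$ consists of the traceless parts of the quantum marginals. The \emph{gap} and the \emph{weight norm} are
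\[
\gamma_G:=\min\{\|\mu(u)\|_F : u\neq0\text{ unstable}\},\qquad
N:=\max\{\|\Pi(A)\|_{\mathrm{op}} : A\in\pp,\ \|A\|_F\le1\}.
\]
The \emph{weight margin} $\gamma_T$ is the gap of the restriction of $\pi$ to a maximal torus $T=T^\dagger$. We write $\gamma_G(\pi)$ and $\gamma_T(\pi)$ when the representation varies. To exclude trivial cases we assume $\Pi\ne0$. Then $0<\gamma_T\le\gamma_G\le N$.

The capacity is the infimum of $f_v(x):=\langle v,x\cdot v\rangle$ over the manifold $P:=\exp(\pp)$. The geodesic ball of radius $R$ about the identity is $B_R=\{e^A: A\in\pp,\ \|A\|_F\le R\}$. The \emph{diameter bound} of a function $f$ on $P$ is
\[
D_f(\eps):=\inf\Big\{R>0:\ \min_{B_R}f\le\inf_Pf+\eps\Big\}.
\]

\paragraph{Known bounds.}
The noncommutative duality theorem of B\"urgisser, Franks, Garg, Oliveira, Walter and Wigderson \cite[Section~3.4]{BFG19} contains the inequality
\begin{equation}\label{eq:old}
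\frac{\capa(v)}{\|v\|^2}\ \ge\ 1-\frac{\|\mu(v)\|_F}{\gamma_T}.
\end{equation}
Their diameter bound \cite[Proposition~5.6]{BFG19}, and with it the iteration bound for their second order method, is proportional to $1/\gamma_T$. The interior point method of \cite{HNW23} also takes a diameter bound as input, and barrier functions for geodesic balls cannot avoid a polynomial dependence on the radius \cite{CNW26}. The gap was known to control the decision problem, through the first order method of \cite{BFG19}; see also \cite{Maa26}. In the other direction, \cite[Theorem~1.4]{FR21} gives tensors of format $n\times n\times n$ with diameter bound $\Omega(2^{n/3}\log(1/\eps))$ for small $\eps$.

\paragraph{Main theorems.}

\begin{thm}[Duality with the gap]\label{thm:duality}
Every $v\neq0$ satisfies
\[
\frac{\capa(v)}{\|v\|^2}\ \ge\ 1-\frac{\|\mu(v)\|_F}{\gamma_G}.
\]
There is no representation for which $\gamma_G$ can be replaced by a larger number.
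\end{thm}

\begin{thm}[The gap determines the diameter]\label{thm:diameter}
For all $v\in V$ and $R\ge0$,
\[
\min_{B_R}f_v-\capa(v)\ \le\ e^{-\gamma_GR}\big(\|v\|^2-\capa(v)\big).
\]
Moreover, for every $\eps\in(0,1)$,
\[
\max_{\|v\|=1}D_{f_v}(\eps)=\frac{\log(1/\eps)}{\gamma_G}.
\]
If semistable vectors exist, then the supremum over semistable unit vectors has the same value.
\end{thm}

The lower bound on the maximum follows from Jensen's inequality. The content of the theorem is the upper bound.

\paragraph{Implications and relation to the literature.}
A small gap is thus the only possible cause of a large diameter. It is also the only obstacle for trust region methods, in the following sense. We count iterations and do not discuss bit complexity.

\begin{cor}[Iteration count of box-constrained Newton]\label{cor:newton}
Let $\eps\in(0,1)$. On every unit vector $v$, the method of Section~\ref{sec:newton}, whose steps have length at most $1/N$, finds an $\eps$-approximate minimizer of $f_v$ within $\lceil 6N\gamma_G^{-1}\log(1/\eps)\rceil$ steps. There is a unit vector on which every method that starts at the identity and takes steps of length at most $1/N$ needs at least $N\gamma_G^{-1}\log(1/\eps)$ steps.
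\end{cor}

Every lower bound on a gap now yields a guarantee at high precision. Consider the action of a product of special linear groups on the representations of a quiver with $d$ vertices, each of dimension at most $n$. Maar proves $\gamma_G^{-1}=O(n^{7/2}d^{3/2})$ for quivers of type $A$ or $\hat A$, and $\gamma_G^{-1}=O(nd^{3/2})$ for trees in which all vertices have dimension $n$ \cite[Theorems~4.1 and~3.1]{Maa26}. By Theorem~\ref{thm:diameter}, all these actions have polynomial diameter bounds. For the quiver of \cite[Theorem~4.25]{FR21} we get $O(nd^{3/2}\log(1/\eps))$, although $\gamma_T^{-1}\ge(n-1)^{d-1}$.

For the conjugation action on a single matrix, Theorem~\ref{thm:duality} is Henrici's sharp bound on the departure from normality \cite{Hen62}. We also note that Theorem~\ref{thm:diameter} does not subsume \cite[Theorem~1.4]{FR21}, whose tensors in addition have capacity bounded below by a constant.

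\subsection{The unstable part of a vector}

Given a nonnegative array, one can subtract multiples of tristochastic arrays from it until the remainder has capacity zero. This does not change the deviation of the slice sums from their mean, and the mass removed is at most the capacity. A decomposition of this kind, applied to the weights of a maximal torus, underlies \eqref{eq:old}.

For a tensor, shrinking individual entries destroys the cancellations in the off-diagonal entries of the marginals. The remainder may then have a much larger moment map than the tensor had, and comparing it with the gap gives no information. Free support avoids the difficulty because there are no off-diagonal terms. We show that a suitable remainder exists without any assumption on the support.

\paragraph{Main theorem.}

\begin{thm}[Unstable part]\label{thm:part}
For every $v\in V$ there is an unstable vector $u\in V$ such that
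\[
M(u)=M(v),\qquad 0\le\|v\|^2-\|u\|^2\le\capa(v),\qquad \|v-u\|^2\le\capa(v).
\]
\end{thm}

The statement contains no constant that depends on $G$ or $\pi$. It does not depend on the inner product on $\pp$ either, since $M(u)=M(v)$ just says that $\langle u,\Pi(A)u\rangle=\langle v,\Pi(A)v\rangle$ for all $A$. For a unit tensor in $(\CC^n)^{\otimes d}$ with marginals $\rho_1,\dots,\rho_d$, it provides a number $t\in[0,\capa(v)]$ and a tensor in the null cone whose unnormalized marginals are exactly $\rho_i-\frac tnI_n$.

\subsection{Prescribed marginals}

In the quantum marginal problem one scales towards given spectra, which need not be uniform. Let $G=\GL(n)^d$. Let $p=(p^{(1)},\dots,p^{(d)})$ be a tuple of nondecreasing vectors in $\mathbb Q^n$, which we also regard as a tuple of diagonal matrices. For a tuple $b\in G$ of upper triangular matrices, put
\[
\chi_p(b):=\prod_{i,j}|b^{(i)}_{jj}|^{2p^{(i)}_j},\qquad
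f_{v,p}(b^\dagger b):=\frac{\|b\cdot v\|^2}{\chi_p(b)},\qquad
\capa_p(v):=\inf_Pf_{v,p}.
\]
By the Cholesky decomposition, $f_{v,p}$ is a well-defined smooth function on $P$. Up to conventions, it is the objective used in \cite{BFG18,BFG19} to scale $\mu(v)$ towards $p$. Assume that $\pi$ has a weight other than $p$. A vector of that weight has $\capa_p=0$, so we may define the \emph{gap at $p$}, and also a normalizing constant, by
\[
\gamma_p:=\inf\{\|\mu(u)-p\|_F: u\ne0,\ \capa_p(u)=0\},\qquad
m:=1+\sum_{i=1}^d\sum_{j<k}\big(p^{(i)}_k-p^{(i)}_j\big).
\]

\paragraph{Main theorem.}

\begin{thm}[Diameter for prescribed marginals]\label{thm:marginals}
We have $\gamma_p>0$, and every unit vector $v$ satisfies
\[
\capa_p(v)^{1/m}\ \ge\ 1-\frac{\|\mu(v)-p\|_F}{\gamma_p}.
\]
For every $\eps\in(0,1)$, the functions $F_v:=f_{v,p}^{1/m}$ satisfy
\[
\max_{\|v\|=1}D_{F_v}(\eps)=\frac m{\gamma_p}\log(1/\eps).
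\]
\end{thm}

\paragraph{Implications and relation to the literature.}
If the $p^{(i)}$ are probability vectors then $m\le dn$, and $m=1$ for uniform targets. The usual shifting trick \cite[Section~3.6]{BFG19} reduces the problem to a uniform one on a representation that grows with the common denominator of $p$. In Theorem~\ref{thm:marginals}, neither that denominator nor the weight margin of that representation appears.

\subsection{Gap and weight margin}

The separations of $\gamma_G$ from $\gamma_T$ mentioned above use long quivers. We show that an exponential separation also occurs for a single $3$-tensor. Let $\pi_{n,n,q}$ denote the action of $\SL(n)\times\SL(n)\times\SL(q)$ on $\CC^n\otimes\CC^n\otimes\CC^q$.

\begin{thm}[Small margin and small diameter]\label{thm:tensor}
Let $n\ge3$, $1\le k\le n$ and $q=n^2-k$. Then
\[
\gamma_T(\pi_{n,n,q})\le2^{-n+1}\qquad\text{and}\qquad\gamma_G(\pi_{n,n,q})\ge(3n)^{-k-6}.
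\]
Hence every unit tensor of this format has diameter bound at most $(3n)^{k+6}\log(1/\eps)$.
\end{thm}

Our last result concerns the slice representations of Luna \cite{Lun73}. We set the gap to $\infty$ if the null cone is $\{0\}$.

\begin{thm}[Gap of a slice]\label{thm:slice}
Let $w\in V$ satisfy $M(w)=0$. Its stabilizer $H$ is closed under adjoints and acts on $S:=(\Pi(\Lie G)w)^\perp$. The gap of this action is at least $\gamma_G(\pi)$.
\end{thm}

An upper bound on the gap of any slice is therefore an upper bound on the gap of $\pi$. This parallels the use of closed orbits and their stabilizers for degree lower bounds by Derksen and Makam \cite{DM20}. As an application, gap and weight margin coincide for connected $G$ whenever $\pi$ contains the adjoint representation twice (Corollary~\ref{cor:adjoint}).

\subsection{Proof techniques}

Algorithms for the capacity move along an orbit, where the capacity is constant and the moment map changes. We move orthogonally to the orbits, along the negative gradient of the function $\capa\colon V\to\RR$. Then the moment map is constant and the capacity decreases to zero. The key point is that half the gradient of $\capa$ at $v$ is, up to a limit, a vector $g^\dagger g\cdot v$ in the orbit of $v$. Its squared norm is therefore at least $\capa(v)$. So the flow reaches the null cone before it can lose much norm.

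The capacity is not differentiable in general, so we replace the flow by implicit Euler steps. We estimate these by De Giorgi's variational interpolation \cite[Chapter~3]{AGS08}, and we pass to the limit in $g$ by a perturbation argument familiar from viscosity solutions \cite{CIL92}. Conservation of the moment map along the gradient flow of an invariant function is a form of Noether's theorem. It is used for toric degenerations and symplectic contractions in \cite{HK15,HMM17}.

Theorem~\ref{thm:part} preserves the whole moment map, and not only its norm. In particular, components that vanish at $v$ also vanish at $u$. This lets us pass to symplectic quotients. We obtain Theorem~\ref{thm:marginals} by combining this with the standard description of flags by a chain of linear maps \cite{KP79,CG02}. Theorem~\ref{thm:tensor} uses the castling transform \cite{SK77,BRV18}, which changes the gap little but can change the weight margin exponentially.

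\subsection{Organization of the paper}

Section~\ref{sec:geometry} proves Theorems~\ref{thm:part} and~\ref{thm:duality}, and Section~\ref{sec:diameter} deduces the diameter and iteration bounds. Prescribed marginals are treated in Section~\ref{sec:marginals}, and tensors and slices in Section~\ref{sec:compare}. The appendix lists the standard facts we use.

\section{The geometry of the capacity}\label{sec:geometry}

This section constructs the unstable part of a vector. We use throughout that $\capa$ is continuous (Lemma~\ref{lem:continuous}).

\subsection{Proof outline}

Suppose for the moment that $\capa$ is differentiable, and that the infimum defining $\capa(x)$ is attained at some $g\in G$. Then half the gradient of $\capa$ at $x$ is $w=g^\dagger g\cdot x$. Invariance of the capacity makes $w$ orthogonal to the orbit of $x$. Moreover $\langle w,x\rangle=\capa(x)$, and $\|w\|^2\ge\capa(x)$ because $w$ lies in the orbit of $x$. Along the flow $\dot x=-w$ we get
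\[
\frac{d}{dt}M(x)=0,\qquad\frac d{dt}\|x\|^2=-2\capa(x),\qquad\frac d{dt}\capa(x)=-2\|w\|^2\le-2\capa(x).
\]
So the capacity tends to zero, and it falls at least as fast as the squared norm does. The next two subsections give a proof that needs neither assumption.

\subsection{Subgradients of the capacity}

\begin{lem}\label{lem:subgradient}
Let $y,w\in V$ and $C\ge0$ be such that
\begin{equation}\label{eq:sub}
\capa(z)\ge\capa(y)+2\re\langle w,z-y\rangle-C\|z-y\|^2\qquad\text{for all }z\in V.
\end{equation}
Then
\begin{itemize}
\item[(a)] $\re\langle w,\Pi(A)y\rangle=0$ for all $A\in\pp$;
\item[(b)] $\re\langle w,y\rangle=\capa(y)$;
\item[(c)] $\|w\|^2\ge\capa(y)$.
\end{itemize}
\end{lem}

\begin{proof}
Insert $z=e^{sA}\cdot y$ into \eqref{eq:sub}. Since $\capa(z)=\capa(y)$, we get $0\ge2s\re\langle w,\Pi(A)y\rangle+O(s^2)$ for small $s$ of either sign. This proves (a). Part (b) follows in the same way from $z=(1+s)y$, for which $\capa(z)=(1+s)^2\capa(y)$.

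For (c), choose $g_j\in G$ such that $\delta_j:=\|g_j\cdot y\|^2-\capa(y)$ tends to zero. Consider the quadratic function
\[
Q_j(z):=\|g_j\cdot z\|^2-2\re\langle w,z-y\rangle+(C+1)\|z-y\|^2 .
\]
By \eqref{eq:sub} and $\|g_j\cdot z\|^2\ge\capa(z)$, we have $Q_j(z)\ge\capa(y)+\|z-y\|^2$. On the other hand, $Q_j(y)=\capa(y)+\delta_j$. Hence $Q_j$ has a minimizer $z_j$, and $\|z_j-y\|^2\le\delta_j$. The gradient of $Q_j$ vanishes at $z_j$. Since $\pi(g)^\dagger=\pi(g^\dagger)$, this reads
\[
g_j^\dagger g_j\cdot z_j=w-(C+1)(z_j-y).
\]
The left-hand side has squared norm at least $\capa(z_j)$, because $g_j^\dagger g_j\in G$. As $j\to\infty$, the right-hand side tends to $w$ and $\capa(z_j)$ tends to $\capa(y)$.
\end{proof}

\subsection{Descending to the null cone}

The next lemma analyzes one implicit Euler step of size $\tau$.

\begin{lem}\label{lem:step}
Let $x\in V$ and $\tau>0$. There is $y\in V$ such that, with $\delta:=\capa(x)-\capa(y)$,
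\begin{itemize}
\item[(a)] $\capa(y)\le\capa(x)/(1+\tau)$;
\item[(b)] $\|M(x)-M(y)\|_F\le N\tau\delta$;
\item[(c)] $0\le\|x\|^2-\|y\|^2\le(1+\tau)\delta$;
\item[(d)] $\|x-y\|\le\sqrt{1+\tau}\,\big(\sqrt{\capa(x)}-\sqrt{\capa(y)}\big)$.
\end{itemize}
\end{lem}

\begin{proof}
For $t>0$ let
\[
\phi(t):=\min_{z\in V}\Big(\capa(z)+\frac{\|z-x\|^2}t\Big).
\]
The minimum exists because $\capa$ is continuous and nonnegative. Choose a minimizer $y_t$ and put $w_t:=(x-y_t)/t$. Expanding $\|z-x\|^2=\|(z-y_t)-tw_t\|^2$ shows that $y_t$ and $w_t$ satisfy \eqref{eq:sub} with $C=1/t$. We take $y:=y_\tau$ and $w:=w_\tau$, and claim that
\begin{equation}\label{eq:drop}
\delta\ \ge\ \tau\big(\|w\|^2+\capa(y)\big).
\end{equation}

For $0<t<\tau$, the minimality of $y_t$ and of $y$ gives
\begin{align*}
t\capa(y_t)+\|y_t-x\|^2&\le t\capa(y)+\|y-x\|^2,\\
\tau\capa(y)+\|y-x\|^2&\le\tau\capa(y_t)+\|y_t-x\|^2 .
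\end{align*}
Adding the two shows $\capa(y_t)\ge\capa(y)$. Next, $\phi$ is a finite concave function of $1/t$, so it is locally Lipschitz on $(0,\infty)$. We have $\phi(s)\le\capa(y_t)+\|y_t-x\|^2/s$ for all $s>0$, with equality at $s=t$. At every point $t<\tau$ of differentiability, Lemma~\ref{lem:subgradient}(c) therefore yields
\[
-\phi'(t)=\|w_t\|^2\ge\capa(y_t)\ge\capa(y).
\]
Integrate over $[s,\tau]$, use $\phi(s)\le\capa(x)$, and let $s\to0$. This gives $\capa(x)-\phi(\tau)\ge\tau\capa(y)$. Since $\phi(\tau)=\capa(y)+\tau\|w\|^2$, we have proved \eqref{eq:drop}.

Part (a) is immediate from \eqref{eq:drop}. As $x=y+\tau w$, parts (a) and (b) of Lemma~\ref{lem:subgradient} give
\[
M(x)-M(y)=\tau^2M(w),\qquad\|x\|^2-\|y\|^2=2\tau\capa(y)+\tau^2\|w\|^2 .
\]
Here $\|M(w)\|_F\le N\|w\|^2$. By \eqref{eq:drop} and Lemma~\ref{lem:subgradient}(c), both $\tau\|w\|^2$ and $2\tau\capa(y)$ are at most $\delta$. This proves (b) and (c).

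For (d), use $(a+b)^2\le(1+\tau)a^2+(1+\tau^{-1})b^2$ and then \eqref{eq:drop} to get
\[
\Big(\sqrt{\capa(y)}+\frac{\tau\|w\|}{\sqrt{1+\tau}}\Big)^2\le(1+\tau)\capa(y)+\tau\|w\|^2\le\capa(x).
\]
Since $\tau\|w\|=\|x-y\|$, taking square roots gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
Fix $\tau>0$. Starting from $x_0=v$, apply Lemma~\ref{lem:step} repeatedly to obtain $x_1,x_2,\dots$. The bounds in (d) telescope, so the sequence converges to some $u_\tau$. By (a) and continuity, $u_\tau$ is unstable. The values of $\delta$ sum to $\capa(v)$, so summing (b), (c) and (d) yields
\begin{gather*}
\|M(v)-M(u_\tau)\|_F\le N\tau\capa(v),\\
0\le\|v\|^2-\|u_\tau\|^2\le(1+\tau)\capa(v),\qquad\|v-u_\tau\|^2\le(1+\tau)\capa(v).
\end{gather*}
The vectors $u_\tau$ are bounded and the null cone is closed. Any limit point $u$ as $\tau\to0$ has the required properties.
\end{proof}

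\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Let $u$ be as in Theorem~\ref{thm:part}. Since $u$ is unstable, $\gamma_G\|u\|^2\le\|M(u)\|_F$; this also holds if $u=0$. Hence
\begin{equation}\label{eq:duality}
\gamma_G\big(\|v\|^2-\capa(v)\big)\le\gamma_G\|u\|^2\le\|M(u)\|_F=\|M(v)\|_F .
\end{equation}
Dividing by $\gamma_G\|v\|^2$ gives the inequality. An unstable vector with $\|\mu(v)\|_F=\gamma_G$ violates it for every larger constant.
\end{proof}

\section{Diameter bounds}\label{sec:diameter}

We now turn \eqref{eq:duality} into statements about balls in $P$. The curves $s\mapsto g^\dagger e^{sA}g$ with $A\in\pp$ are the geodesics through $g^\dagger g$, and they have speed $\|A\|_F$. Since $f_v(g^\dagger e^{sA}g)=f_{g\cdot v}(e^{sA})$, it follows that
\begin{equation}\label{eq:gradient}
\|\nabla f_v(g^\dagger g)\|=\|M(g\cdot v)\|_F .
\end{equation}
For a unit vector $v$ and $A\in\pp$, Jensen's inequality for the spectral measure of $\Pi(A)$ gives
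\begin{equation}\label{eq:jensen}
f_v(e^A)\ \ge\ e^{\tr(\mu(v)A)},
\end{equation}
with equality only if $v$ is an eigenvector of $\Pi(A)$. In particular, a vector with $M(v)=0$ has minimal norm in its orbit.

\subsection{The exact worst case}

\begin{lem}\label{lem:decay}
Let $a>0$, and let $f\colon P\to\RR$ be smooth and bounded below, with $\|\nabla f\|\ge a(f-\inf f)$ everywhere. Then $E(R):=\min_{B_R}f-\inf f$ satisfies $E(R)\le e^{-aR}E(0)$.
\end{lem}

\begin{proof}
The function $E$ is continuous, because it is the minimum of the jointly continuous function $f(e^{RA})-\inf f$ over the compact set $\|A\|_F\le1$. Let $x$ minimize $f$ on $B_R$. Follow a unit speed geodesic from $x$ in a direction of steepest descent for time $s$. The endpoint lies in $B_{R+s}$, so
\[
E(R+s)\le E(R)-s\|\nabla f(x)\|+o(s)\le(1-as)E(R)+o(s).
\]
Thus the continuous function $e^{aR}E(R)$ has nonpositive upper right Dini derivative everywhere. It is therefore nonincreasing.
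\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}]
Write $E_v(R):=\min_{B_R}f_v-\capa(v)$. By \eqref{eq:gradient}, and by \eqref{eq:duality} applied to $g\cdot v$, the function $f_v$ satisfies the hypothesis of Lemma~\ref{lem:decay} with $a=\gamma_G$. This proves the first claim. It also shows $D_{f_v}(\eps)\le\gamma_G^{-1}\log(1/\eps)$ for unit vectors.

Let $u$ be an unstable unit vector with $\|\mu(u)\|_F=\gamma_G$. By \eqref{eq:jensen}, $E_u(R)\ge e^{-\gamma_GR}$. Hence $E_u(R)>\eps$ for every $R<\gamma_G^{-1}\log(1/\eps)$, and the maximum is attained at $u$.

For any such $R$, continuity gives $E_v(R)>\eps$ for all $v$ near $u$. If semistable vectors exist, then they are dense, because the null cone is Zariski closed. This proves the last claim.
\end{proof}

\subsection{Box-constrained Newton's method}\label{sec:newton}

We use the following variant of the methods in \cite{CMTV17,ALOW17,AGL18,BFG19}. Start with $g_0=I$. Given $g_t$, put $x:=g_t\cdot v$ and let $A_t$ minimize the convex quadratic function
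\[
Q(A):=\langle x,\Pi(A)x\rangle+\|\Pi(A)x\|^2\qquad\text{over }A\in\pp,\ \|A\|_F\le1/N .
\]
Then set $g_{t+1}:=e^{A_t/2}g_t$. The point $g_t^\dagger g_t\in P$ moves by $\|A_t\|_F\le 1/N$. The method needs no regularizer and no knowledge of the gap. Our comparison of $Q$ with the objective follows the works just cited.

\begin{proof}[Proof of Corollary~\ref{cor:newton}]
For $|s|\le1$ we have $1+s+s^2/3\le e^s\le1+s+s^2$. These bounds apply to the eigenvalues of $\Pi(A)$ whenever $\|A\|_F\le1/N$. Let $e^{A_*}$ minimize $f_x$ on $B_{1/N}$. Then
\[
f_x(e^{A_t})-\|x\|^2\le Q(A_t)\le Q(A_*/3)\le\tfrac13\big(f_x(e^{A_*})-\|x\|^2\big).
\]
By Theorem~\ref{thm:diameter}, the right-hand side is at most $-\frac13(1-e^{-\gamma_G/N})(\|x\|^2-\capa(v))$. Since $\gamma_G\le N$, we have $1-e^{-\gamma_G/N}\ge\gamma_G/(2N)$. As $f_x(e^{A_t})=\|g_{t+1}\cdot v\|^2$, each step multiplies the error by at most $1-\gamma_G/(6N)$. This proves the upper bound.

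After $t$ steps of length at most $1/N$, any method is still inside $B_{t/N}$. The lower bound therefore follows from Theorem~\ref{thm:diameter}.
\end{proof}

\section{Diameter bounds for prescribed marginals}\label{sec:marginals}

To prove Theorem~\ref{thm:marginals}, we express $\capa_p$ as an ordinary capacity for a larger group and apply Theorem~\ref{thm:part} there.

\subsection{The construction}

The objects $p_j$, $\theta_k$, $g$, $b$, $h_k$ and $Y_k$ below exist once for each of the $d$ factors of $G$. We suppress the index $i\in[d]$, and products of determinants are understood to run over $i$ as well. Put $\theta_k:=p_{k+1}-p_k\ge0$ for $1\le k<n$. Write $x_{[k]}$ for the leading $k\times k$ block of a matrix $x$. For upper triangular $b$ we have $\det(b^\dagger b)_{[k]}=|b_{11}\cdots b_{kk}|^2$, and so
\begin{equation}\label{eq:minors}
f_{v,p}(x)=f_v(x)\,\det(x)^{-p_n}\prod_{k<n}\det(x_{[k]})^{\theta_k}.
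\end{equation}

Let $\widehat V$ be the orthogonal direct sum of $V$ and the matrix spaces $\CC^{(k+1)\times k}$, $1\le k<n$. We write its elements as $X=(v,Y)$ with $Y=(Y_1,\dots,Y_{n-1})$. Let $L:=\CC^\times\times\prod_{k<n}\GL(k)$. An element $(g;z,h)$ of $G\times L$ acts by
\begin{equation}\label{eq:action}
v\mapsto z\,(g\cdot v),\qquad Y_k\mapsto h_{k+1}Y_kh_k^{-1},\qquad\text{where }h_n:=g .
\end{equation}
We twist this action by the scalar $\psi^{-1/m}$, where
\[
\psi(g;z,h):=z\det(g)^{p_n}\prod_{k<n}\det(h_k)^{-\theta_k}.
\]
To make sense of the fractional powers, choose an integer $\ell\ge1$ such that all exponents in $\psi^{\ell/m}$ are integers. Let $\widehat G$ be the subgroup of $G\times L\times\CC^\times$ defined by $s^\ell\psi^{\ell/m}=1$, where $s$ is the last coordinate. It is Zariski closed, closed under adjoints, and a finite cover of $G\times L$. It acts rationally on $\widehat V$ by \eqref{eq:action} followed by multiplication with $s$, so Theorem~\ref{thm:part} applies to it. Different lifts of an element of $G\times L$ differ only by a phase.

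We identify the Lie algebra of $\widehat G$ with that of $G\times L$. With $Y_0:=0$ and $\lambda:=\|X\|^2/m$, the unnormalized moment map $\widehat M(X)$ then has the components
\begin{equation}\label{eq:components}
\begin{aligned}
&M(v)+Y_{n-1}Y_{n-1}^\dagger-\lambda p_nI_n&&\text{for }G,\\
&\|v\|^2-\lambda&&\text{for }\CC^\times,\\
&Y_{k-1}Y_{k-1}^\dagger-Y_k^\dagger Y_k+\lambda\theta_kI_k&&\text{for }\GL(k),\ k<n .
\end{aligned}
\end{equation}
Finally, let $Y_k^\circ$ have entry $\sqrt{p_{k+1}-p_j}$ in position $(j,j)$ for $j\le k$, and zeros elsewhere. For a unit vector $v\in V$, put $X_v:=(v,Y^\circ)$.

\begin{lem}\label{lem:lift}
Let $v\in V$ be a unit vector.
\begin{itemize}
\item[(a)] We have $\|X_v\|^2=m$. The $G$-component of $\widehat M(X_v)$ is $\mu(v)-p$, and its $L$-component is zero.
\item[(b)] If $\|X\|^2=m$ and the $L$-component of $\widehat M(X)$ is zero, then a unitary element of $G\times L$, acting by \eqref{eq:action}, maps $X$ to $X_u$ for some unit vector $u$.
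\item[(c)] The capacity of $X_v$ under $\widehat G$ is $m\capa_p(v)^{1/m}$.
\end{itemize}
\end{lem}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
By (c), the unit vectors $u$ with $\capa_p(u)=0$ are those for which $X_u$ is unstable. They form a compact set, and $\widehat M(X_u)\neq0$ for each of them. By (a), the infimum $\gamma_p$ is therefore attained and positive.

Let $v$ be a unit vector. Theorem~\ref{thm:part} and (c) give an unstable $U\in\widehat V$ with
\[
\widehat M(U)=\widehat M(X_v)\qquad\text{and}\qquad t:=\|U\|^2/m\ \ge\ 1-\capa_p(v)^{1/m}.
\]
If $t=0$, the first claim is trivial. Otherwise, (b) applies to $U/\sqrt t$ and yields a unit vector $u$ such that $X_u$ is unstable. By (c), $\capa_p(u)=0$. Unitary elements preserve the norm of $\widehat M$, so (a) gives
\[
\gamma_p\le\|\mu(u)-p\|_F=\|\mu(v)-p\|_F/t .
\]
This proves the first claim.

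For upper triangular $b$, the definition shows $f_{v,p}(b^\dagger xb)=f_{b\cdot v,p}(x)/\chi_p(b)$. In particular, $\capa_p(b\cdot v)=\chi_p(b)\capa_p(v)$. By \eqref{eq:minors}, the derivative of $\log f_{b\cdot v,p}(e^{sA})$ at $s=0$ is $\tr((\mu(b\cdot v)-p)A)$. Apply the first claim to $b\cdot v/\|b\cdot v\|$. At the point $b^\dagger b$ we obtain
\[
\|\nabla F_v\|=\frac{F_v}m\,\|\mu(b\cdot v)-p\|_F\ \ge\ \frac{\gamma_p}m\big(F_v-\inf F_v\big).
\]
Since $F_v(I)=1$, Lemma~\ref{lem:decay} gives $D_{F_v}(\eps)\le(m/\gamma_p)\log(1/\eps)$.

Conversely, let the unit vector $u$ attain $\gamma_p$. Applying \eqref{eq:jensen} to $e_1\wedge\dots\wedge e_k$ gives $\log\det(e^A)_{[k]}\ge\tr A_{[k]}$. Together with \eqref{eq:jensen} for $u$, with \eqref{eq:minors} and with $\theta_k\ge0$, this yields
\[
\log f_{u,p}(e^A)\ge\tr\big((\mu(u)-p)A\big)\ge-\gamma_p\|A\|_F .
\]
Thus $F_u\ge e^{-\gamma_pR/m}$ on $B_R$, while $\inf F_u=0$. So $u$ attains the upper bound.
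\end{proof}

\subsection{Properties of the construction}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
(a) We have
\[
(Y_k^\circ)^\dagger Y_k^\circ=\diag(p_{k+1}-p_j)_{j\le k},\qquad Y_{k-1}^\circ(Y_{k-1}^\circ)^\dagger=\diag(p_k-p_j)_{j\le k}.
\]
Taking traces shows $\|X_v\|^2=m$, so $\lambda=1$. The rest follows from \eqref{eq:components}.

(b) Here $\lambda=1$. By \eqref{eq:components}, the $V$-component of $X$ is a unit vector, and
\[
Y_k^\dagger Y_k=Y_{k-1}Y_{k-1}^\dagger+\theta_kI_k\qquad\text{for }1\le k<n.
\]
Unitary elements preserve these conditions. Suppose we have arranged that $Y_j=Y_j^\circ$ for all $j<k$. Then $Y_k^\dagger Y_k=(Y_k^\circ)^\dagger Y_k^\circ$, so $h_{k+1}Y_k=Y_k^\circ$ for some unitary $h_{k+1}$. Acting with $h_{k+1}$ does not affect $Y_1,\dots,Y_{k-1}$. The claim follows by induction on $k$.

(c) By the QR decomposition, it suffices to minimize over elements $(b;z,h)$ with $b$ upper triangular. Fix $b$ and put $h_n:=b$. By downward induction we construct upper triangular matrices $h_k$, with diagonal $b_{11},\dots,b_{kk}$, such that $h_{k+1}Y_k^\circ=Y_k^\circ h_k$. Since $p$ is nondecreasing, the nonzero entries of $Y_k^\circ$ form an invertible leading diagonal block $D$ of some size $r\le k$. The block diagonal matrix
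\[
h_k:=\diag\big(D^{-1}(h_{k+1})_{[r]}D,\ b_{r+1,r+1},\dots,b_{kk}\big)
\]
has the required properties.

Put $z:=1/\|b\cdot v\|$ and $v':=z\,(b\cdot v)$. Then $|\psi(b;z,h)|^2=\chi_p(b)/\|b\cdot v\|^2$. So a lift of $(b;z,h)$ maps $X_v$ to $sX_{v'}$, where $|s|^2=f_{v,p}(b^\dagger b)^{1/m}$. By (a), the $L$-component of the moment map vanishes at this vector. By \eqref{eq:jensen}, no other choice of $(z,h)$ gives a smaller norm. The minimum of the squared norm for this $b$ is therefore $mf_{v,p}(b^\dagger b)^{1/m}$. Taking the infimum over $b$ proves (c).
\end{proof}

\section{Comparing the gap with the weight margin}\label{sec:compare}

\subsection{3-tensors}

We prove Theorem~\ref{thm:tensor} in three lemmas. The weights of $\pi_{n,n,q}$ are the vectors $(e_i,e_j,e_l)-\beta$, where $\beta$ is the concatenation of the three uniform probability vectors. The weight margin is the least positive distance from the origin to the convex hull of a set of weights.

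The first lemma adapts Kravtsov's doubling construction \cite{Kra07}, as used in \cite[Section~2.2]{FR21}, to unequal side lengths.

\begin{lem}\label{lem:smallmargin}
For $q\ge n\ge3$ we have $\gamma_T(\pi_{n,n,q})\le2^{-n+1}$.
\end{lem}

\begin{proof}
Put $\theta:=n/q\le1$. Call a nonnegative array \emph{balanced} if its slices sum to $1$, $1$ and $\theta$ in the three directions. A set of weights has zero in its convex hull exactly when the corresponding cells carry a balanced array.

Let $*$ stand for the set of third indices $\{n,\dots,q\}$. Consider arrays supported on the cells
\[
(s,n,s),\qquad(s,s,*),\qquad(s-1,s,s)\qquad\text{for }1\le s\le n-1,
\]
together with $(n,n,*)$. Here the first index $0$ is read as $n$. Let $a_s,b_s,c_s$ be the total masses on the three displayed kinds of cells, and put $c_n:=0$. The slices with index $s\le n-1$ have the correct sums if and only if
\[
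a_s+b_s+c_{s+1}=1,\qquad b_s+c_s=1,\qquad a_s+c_s=\theta .
\]
The last two equations say $c_s=\theta-a_s$ and $b_s=1-\theta+a_s$. The first then says $a_{s+1}=2a_s$ for $s<n-1$, and $2a_{n-1}=\theta$. So the unique solution has $a_s=\theta2^{s-n}$, and it is nonnegative.

This solution has total mass $n-1+c_1$. Place mass $1-c_1\ge0$ on $(n,n,*)$, and spread every mass with third index $*$ evenly. The total mass is now $n$, so the remaining slices also have the correct sums, and the array is balanced.

Let $\Gamma$ be the set of weights of all the above cells except $(1,n,1)$. Every balanced array on these cells has $a_1>0$, so zero is not in the convex hull of $\Gamma$. Deleting the entry $a_1$ from our balanced array and normalizing gives a point of this convex hull. Weights have norm at most $\sqrt3$, so this point has norm at most $\sqrt3\,a_1/(n-a_1)\le2^{-n+1}$.
\end{proof}

The second lemma treats the weights as a small perturbation of a totally unimodular matrix, in the manner of \cite[Section~6.3]{BFG19}.

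\begin{lem}\label{lem:largemargin}
For $1\le k\le n$ we have $\gamma_T(\pi_{n,n,k})\ge(3n)^{-k-3}$.
\end{lem}

\begin{proof}
Let $W$ be a matrix whose rows have the form $(e_i,e_j,e_l)$, and suppose that $\beta$ is not in their convex hull. The rows and $\beta$ all have coordinate sum $3$, so $\beta$ is not in the cone spanned by the rows either. By Farkas' lemma there is $y$ with $Wy\ge0$ and $\beta\cdot y<0$.

The first $2n$ columns of $W$ form the incidence matrix of a bipartite multigraph, which is totally unimodular. A square submatrix of $W$ has size at most $3n$. Expanding along its at most $k$ other columns bounds its determinant by $(3n)^k$ in absolute value.

We may take $y$ on an extreme ray of the intersection of $\{y: Wy\ge0\}$ with an orthant. By Cramer's rule, we may then take $y$ integral with $\|y\|_\infty\le(3n)^k$. Now $\beta\cdot y\le-1/(nk)$. So the distance from $\beta$ to the convex hull of the rows is at least $1/(nk\|y\|_2)\ge(3n)^{-k-3}$.
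\end{proof}

The third lemma is a quantitative form of castling.

\begin{lem}\label{lem:castling}
Let $n\ge2$ and $q+k=n^2$ with $q,k\ge1$. Then
\[
\gamma_G(\pi_{n,n,q})\ \ge\ \frac1q\min\Big\{1,\ \frac{k\,\gamma_G(\pi_{n,n,k})}{1+\sqrt{2n}}\Big\}.
\]
\end{lem}

\begin{proof}
We view a tensor of format $n\times n\times r$ as a matrix with $r$ columns in $\CC^n\otimes\CC^n$. For an $r$-dimensional subspace $U\subseteq\CC^n\otimes\CC^n$, let $P_U$ be the orthogonal projection onto $U$. Let $\nu(U)$ be the pair formed by the traceless parts of the two partial traces of $P_U$. Then $\nu(U^\perp)=-\nu(U)$. Let $v_U$ be a tensor whose columns are an orthonormal basis of $U$. Then $\mu(v_U)=(\nu(U)/r,0)$. Every tensor of format $n\times n\times r$ with column space $U$ has a multiple of $v_U$ in its $\SL(r)$-orbit.

Let $v$ be an unstable unit tensor of format $n\times n\times q$, and put $\eta:=\|\mu(v)\|_F$. We may assume $\eta<1/q$. Then the third marginal $\rho_3$ is invertible, so the column space $U$ of $v$ has dimension $q$. The operator $vv^\dagger$ on $\CC^n\otimes\CC^n$ vanishes on $U^\perp$ and has the spectrum of $\rho_3$ on $U$. Hence $\|vv^\dagger-P_U/q\|_F\le\eta$. The partial traces of $vv^\dagger$ are the first two marginals, and a partial trace increases the Frobenius norm by a factor of at most $\sqrt n$. Therefore
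\begin{equation}\label{eq:nu}
\|\nu(U)\|_F\le q(1+\sqrt{2n})\,\eta .
\end{equation}

We claim that $v_{U^\perp}$ is unstable. If not, a vector of minimal norm in its orbit closure is nonzero and has vanishing moment map. The columns of this vector are orthogonal and of equal length, so they span a $k$-dimensional space $U_0$ with $\nu(U_0)=0$. Moreover, $g_jU^\perp\to U_0$ for suitable $g_j\in\SL(n)\times\SL(n)$. Since $(g_j^\dagger)^{-1}U=(g_jU^\perp)^\perp$, it follows that $\nu((g_j^\dagger)^{-1}U)\to0$. Thus $\|\mu\|_F$ has infimum zero on the orbit of $v$. This contradicts the instability of $v$.

By the claim, $\|\nu(U)\|_F=k\|\mu(v_{U^\perp})\|_F\ge k\,\gamma_G(\pi_{n,n,k})$. Combining this with \eqref{eq:nu} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Since $q\ge n$, the bound on the weight margin is Lemma~\ref{lem:smallmargin}. The bound on the gap follows from Lemmas~\ref{lem:largemargin} and~\ref{lem:castling}, using $\gamma_G\ge\gamma_T$ and $q(1+\sqrt{2n})\le(3n)^3$. Theorem~\ref{thm:diameter} then gives the diameter bound.
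\end{proof}

\subsection{Slices}

We obtain Theorem~\ref{thm:slice} by expanding \eqref{eq:duality} to second order around $w$.

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
The case $w=0$ is trivial, so let $w\ne0$. Suppose $ke^A$ fixes $w$, where $k\in K$ and $A\in\pp$. Then $f_w(e^{2A})=\|w\|^2$. The equality case of \eqref{eq:jensen}, together with $M(w)=0$, gives $\Pi(A)w=0$. So $e^A$ and $k$ both fix $w$, and $H$ is closed under adjoints. As $H$ preserves $\Pi(\Lie G)w$, it also preserves $S$. The unnormalized moment map $M_H$ of $H$ is the orthogonal projection of $M$ onto $\pp_H:=\{A\in\pp:\Pi(A)w=0\}$.

Let $x\in S$ be unstable for $H$. The linear function $\langle w,\cdot\rangle$ is $H$-invariant, so $\langle w,x\rangle=0$. The bilinear form $\re\langle\Pi(Z)w,\Pi(A)w\rangle$ on $\pp$ is positive semidefinite with kernel $\pp_H$, and $M_H(x)-M(x)$ is orthogonal to $\pp_H$. Hence there is $Z\in\pp$ with
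\[
2\re\langle\Pi(Z)w,\Pi(A)w\rangle=\tr\big((M_H(x)-M(x))A\big)\qquad\text{for all }A\in\pp .
\]
For small $t>0$ consider
\[
v_t:=e^{t^2Z}\cdot(w+tx)=w+tx+t^2\Pi(Z)w+O(t^3).
\]
Using $M(w)=0$, $x\in S$ and $\langle w,x\rangle=0$, we find
\[
M(v_t)=t^2M_H(x)+O(t^3),\qquad\|v_t\|^2=\|w\|^2+t^2\|x\|^2+O(t^3).
\]
The vector $w$ lies in the closure of the $H$-orbit of $w+tx$, so $\capa(v_t)\le\|w\|^2$. Apply \eqref{eq:duality} to $v_t$, divide by $t^2$ and let $t\to0$. This gives $\gamma_G(\pi)\|x\|^2\le\|M_H(x)\|_F$.
\end{proof}

Franks and Reichenbach showed that the gap drops to the weight margin after passing to at most $\dim V$ copies of $\pi$ \cite[Proposition~4.10]{FR21}. We now show that adding one copy of the adjoint representation lowers it at least as far.

\begin{cor}\label{cor:adjoint}
Let $G$ be connected, with adjoint representation $\mathrm{Ad}$. Then $\gamma_G(\mathrm{Ad}\oplus\pi)\le\gamma_T(\pi)$. If $\pi$ contains $\mathrm{Ad}\oplus\mathrm{Ad}$, then $\gamma_G(\pi)=\gamma_T(\pi)$.
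\end{cor}

\begin{proof}
Let $w$ be a regular element of $\Lie(T)$, viewed as a vector in $\mathrm{Ad}\oplus\pi$. Its stabilizer is $T$. The tangent space of its orbit is the sum of the root spaces, which is orthogonal to $w$. So $M(w)=0$. The slice at $w$ contains $\pi|_T$, so its gap is at most $\gamma_T(\pi)$. Theorem~\ref{thm:slice} gives the first claim.

For the second claim, write $\pi=\mathrm{Ad}\oplus\pi'$ as an orthogonal direct sum. Then $\pi'$ still contains $\mathrm{Ad}$, so it has the same set of weights as $\pi$. Hence $\gamma_T(\pi)\le\gamma_G(\pi)\le\gamma_T(\pi')=\gamma_T(\pi)$.
\end{proof}

For example, gap and weight margin agree for the conjugation action of $\SL(n)\times\SL(n)$ on tuples of at least two operators on $\CC^n\otimes\CC^n$. This is the gauge action on two-dimensional tensor networks.

\appendix

\section{Background from invariant theory}

We use the following standard facts. For the first two, see \cite[Chapter~3]{Wal17}.

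\begin{enumerate}
\item Every $g\in G$ has the form $ke^A$ with $k\in K$ and $A\in\pp$. The operators $\pi(k)$ are unitary and the operators $\Pi(A)$ are Hermitian, so $\pi(g^\dagger)=\pi(g)^\dagger$.
\item Every orbit closure contains exactly one closed orbit. Two vectors determine the same closed orbit if and only if all invariant polynomials agree on them. In particular, the null cone is Zariski closed.
\item A vector of minimal norm in its orbit has a closed orbit and satisfies $M(v)=0$ \cite{KN79}.
\item The minimum defining $\gamma_G$ is attained, and $0<\gamma_T\le\gamma_G$; see \cite[Section~4.1]{FR21}.
\item The manifold $P$ is a complete, totally geodesic submanifold of the positive definite matrices with the affine-invariant metric. The maps $x\mapsto g^\dagger xg$ are isometries, and $e^A$ has distance $\|A\|_F$ from the identity \cite[Chapter~II.10]{BH99}.
\end{enumerate}

The next lemma is well known. We include the short proof.

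\begin{lem}\label{lem:continuous}
The function $\capa\colon V\to\RR$ is continuous.
\end{lem}

\begin{proof}
It is upper semicontinuous, being an infimum of continuous functions. By Facts 2 and 3, $\capa(v)$ is the minimal squared norm on the closed orbit in $\overline{G\cdot v}$. So it depends only on the values of the invariant polynomials at $v$.

Let $v_j\to v$, and choose $w_j\in G\cdot v_j$ with $\|w_j\|^2\le\capa(v_j)+1/j$. The $w_j$ are bounded, so a subsequence converges to some $w$ with $\|w\|^2\le\liminf_j\capa(v_j)$. All invariant polynomials agree on $v$ and $w$. Hence $\capa(v)=\capa(w)\le\liminf_j\capa(v_j)$.
\end{proof}

\begin{thebibliography}{CMTV17}

\bibitem[AGL+18]{AGL18} Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira and A.~Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. STOC 2018.

\bibitem[AGS08]{AGS08} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

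\bibitem[ALOW17]{ALOW17} Z.~Allen-Zhu, Y.~Li, R.~Oliveira and A.~Wigderson. Much faster algorithms for matrix scaling. FOCS 2017.

\bibitem[BFG+18]{BFG18} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter and A.~Wigderson. Efficient algorithms for tensor scaling, quantum marginals and moment polytopes. FOCS 2018. arXiv:1804.04739.

\bibitem[BFG+19]{BFG19} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter and A.~Wigderson. Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes. FOCS 2019. arXiv:1910.12375.

\bibitem[BH99]{BH99} M.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem[BRV18]{BRV18} J.~Bryan, Z.~Reichstein and M.~Van Raamsdonk. Existence of locally maximally entangled quantum states via geometric invariant theory. \emph{Ann. Henri Poincar\'e} 19, 2018.

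\bibitem[CG02]{CG02} W.~Crawley-Boevey and C.~Geiss. Horn's problem and semi-stability for quiver representations. In \emph{Representations of Algebras}, Beijing Normal University Press, 2002.

\bibitem[CIL92]{CIL92} M.~Crandall, H.~Ishii and P.-L.~Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1992.

\bibitem[CMTV17]{CMTV17} M.~Cohen, A.~Madry, D.~Tsipras and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS 2017.

\bibitem[CNW26]{CNW26} C.~Criscitiello, H.~Nieuwboer and M.~Walter. Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319, 2026.

\bibitem[DM20]{DM20} H.~Derksen and V.~Makam. An exponential lower bound for the degrees of invariants of cubic forms and tensor actions. \emph{Adv. Math.} 368, 2020.

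\bibitem[FR21]{FR21} C.~Franks and P.~Reichenbach. Barriers for recent methods in geodesic optimization. CCC 2021. arXiv:2102.06652.

\bibitem[Hen62]{Hen62} P.~Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. \emph{Numer. Math.} 4, 1962.

\bibitem[HK15]{HK15} M.~Harada and K.~Kaveh. Integrable systems, toric degenerations and Okounkov bodies. \emph{Invent. Math.} 202, 2015.

\bibitem[HMM17]{HMM17} J.~Hilgert, C.~Manon and J.~Martens. Contraction of Hamiltonian $K$-spaces. \emph{Int. Math. Res. Not.}, 2017.

\bibitem[HNW23]{HNW23} H.~Hirai, H.~Nieuwboer and M.~Walter. Interior-point methods on manifolds: theory and applications. FOCS 2023.

\bibitem[KN79]{KN79} G.~Kempf and L.~Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732, Springer, 1979.

\bibitem[KP79]{KP79} H.~Kraft and C.~Procesi. Closures of conjugacy classes of matrices are normal. \emph{Invent. Math.} 53, 1979.

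\bibitem[Kra07]{Kra07} V.~M.~Kravtsov. Combinatorial properties of noninteger vertices of a polytope in a three-index axial assignment problem. \emph{Cybernet. Systems Anal.} 43, 2007.

\bibitem[Lun73]{Lun73} D.~Luna. Slices \'etales. \emph{M\'em. Soc. Math. France} 33, 1973.

\bibitem[Maa26]{Maa26} J.~Maar. On the gap of quiver representations. arXiv:2606.02805, 2026.

\bibitem[SK77]{SK77} M.~Sato and T.~Kimura. A classification of irreducible prehomogeneous vector spaces and their relative invariants. \emph{Nagoya Math. J.} 65, 1977.

\bibitem[Wal17]{Wal17} N.~Wallach. \emph{Geometric Invariant Theory: Over the Real and Complex Numbers}. Springer, 2017.

\end{thebibliography}

\end{document}
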